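\documentclass[11pt,reqno,a4paper]{article}
\usepackage[left=3cm,right=3cm,top=2.2cm,bottom=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cL}{c_{\overline{\Lambda}}}
\newcommand{\uL}{u_{\overline{\Lambda}}}

\begin{document}

\title{The Sample Size of Pathwise Adjoint Gradients\\ in the Schl\"ogl Model with Small Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stannat and Wessels compute deterministic controls for the stochastic Schl\"ogl model by averaging $N$ samples of a pathwise adjoint state. We study how large $N$ must be, on an interval with Neumann boundary conditions, for long horizons $T$ and small additive noise that forces every mode and has a positive Cameron--Martin direction. Let $\mu$ be the unstable eigenvalue of the critical nucleus. For a terminal cost, the relative error on the first unit of time is close to one if $N\le e^{(\mu-\varepsilon)T}$ and close to zero if $N\ge e^{(\mu+\varepsilon)T}$. For a running cost, the error exceeds $N^{-\varepsilon}$ for large $N\le e^{\mu T}$. Both statements hold with high probability, at every admissible control, and for all vertical shifts of the reference profile outside a short interval. In a switching problem, the sampled gradient has an error of order one at every optimal control. Finally, we construct an unbiased estimator from the same adjoint state whose variance is polynomial in $T$ and in the inverse noise amplitude. It uses $O(T)$ exact solutions of the state equation per sample and needs only the positive noise direction.
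\end{abstract}

\noindent\textit{Mathematics Subject Classification (2020) ---} 93E20, 65C05, 60H15, 35K57, 37H15.

\noindent\textit{Keywords and phrases ---} Stochastic Schl\"ogl model, pathwise adjoint, sample complexity, moment Lyapunov exponents, importance sampling.

\tableofcontents

\section{Introduction}

This paper concerns the numerical control of the stochastic Schl\"ogl model
\begin{equation}\label{state}
\mathrm{d}u_t=[\Delta u_t+f(u_t)+b(t)g(t)]\dd t+\sigma\dd W^Q_t,\qquad u_0=u^0,
\end{equation}
on $\Lambda=(0,\ell)$ with Neumann boundary conditions, where $f(u)=ku(1-u)(u-a)$, $k>0$ and $a\in(0,1)$. A deterministic control $g$ is sought which minimizes
\begin{equation}\label{cost}
J(g)=\E\left[\frac{\cL}{2}\int_0^T\|u_t-\uL(t)-\theta\|^2\dd t+\frac{c_T}{2}\|u_T-u^T-\theta\|^2\right]+\frac\lambda2\int_0^T\|g(t)\|^2\dd t .
\end{equation}
Here $\|\cdot\|$ is the norm of $L^2(\Lambda)$, and the constant $\theta$ shifts the reference profiles $\uL$ and $u^T$. Stannat and Wessels \cite[Theorem 4.1]{SW} showed that $\nabla J(g)=b\bar p+\lambda g$, where $\bar p=\E[p]$ and $p$ solves, path by path,
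\begin{equation}\label{adjoint}
-\partial_tp_t=\Delta p_t+f'(u_t)p_t+\cL(u_t-\uL(t)-\theta),\qquad p_T=c_T(u_T-u^T-\theta).
\end{equation}
Their descent method \cite[Section 5]{SW} draws independent copies $p^1,\dots,p^N$ of $p$ and works with
\begin{equation}\label{mc}
\nabla_NJ(g):=b\bar p^N+\lambda g,\qquad \bar p^N:=\frac1N\sum_{i=1}^Np^i .
\end{equation}
No backward SPDE has to be solved, and the approach was extended to feedback controls in \cite{SVW}. Gr\"onwall's inequality gives an error bound for \eqref{mc} of order $e^{T\max f'}N^{-1/2}$. We ask how far this can be improved.

Averages of pathwise derivatives are known to be delicate. For chaotic systems, Eyink, Haine and Lea \cite{EHL} attribute the slow convergence of ensemble adjoints to power-law tails. Suh et al.\ \cite{Suh} describe an empirical bias of pathwise gradients for nearly discontinuous dynamics. The closest work is that of Assaraf, Jourdain, Leli\`evre and Roux \cite{AJLR} on diffusions in $\mathbb{R}^d$. They give sufficient conditions for moments of the tangent vector to be bounded in time, and they study the loss of integrability in a scalar double well numerically. Moment Lyapunov exponents of that double well are enclosed with computer assistance in \cite{BBBE}. For the stochastic Chafee--Infante equation, Blumenthal, Engel and Neam\c{t}u \cite{BEN} prove that positive finite-time Lyapunov exponents occur with positive probability. We know of no earlier lower bound on the sample size in \eqref{mc}.

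We identify the exponential rate of this sample size for small noise that satisfies conditions (Q1) and (Q2) below. It is the unstable eigenvalue $\mu$ of the critical nucleus, no matter how many other unstable equilibria there are. For a terminal cost and long horizons, the estimator passes from missing the early part of $\bar p$ to resolving it as $N$ goes from $e^{(\mu-\varepsilon)T}$ to $e^{(\mu+\varepsilon)T}$ (Theorem \ref{terminal}). For a running cost and large $N\le e^{\mu T}$, the error exceeds $N^{-\varepsilon}$ with high probability (Theorem \ref{running}). Both lower bounds apply at every admissible control, for $\theta$ outside a short interval. The cause is not chaos, since the linearization along a typical path decays exponentially. Its expectation, however, is carried by rare paths along which it grows at the rate $\mu$.

Several ideas in the proofs are borrowed. In finite dimensions, the description of small-noise principal eigenvalues by growth rates minus escape rates is due to Kifer \cite{Kifer}. Invariant cones are used for the linearized Chafee--Infante equation in \cite{BEN}. Exponential thresholds for sample means appear in \cite{BBM} and \cite{CD}. Our main step is a moment bound of Kifer's type for the SPDE which is uniform in the control and the horizon.

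We also show that the obstruction can be removed while keeping \eqref{adjoint} (Theorem \ref{repair}). For uniformly elliptic diffusions, Ni \cite{Ni} controls the growth of pathwise derivatives by trading it for a likelihood ratio. Our estimator uses the comparison principle instead, and it applies even to a single spatially constant Brownian motion. It combines conditioning along a monotone Gaussian direction, as in preintegration \cite{GKLS}, with bisection towards a basin boundary, as in edge tracking \cite{SYE}.

Section \ref{setting} contains the assumptions and some preliminary estimates. In Section \ref{moments} we bound the moments of the linearized equation, and in Section \ref{samples} we deduce the results on the sample size. Section \ref{bisection} presents the new estimator. Section \ref{application} treats a switching problem in which the stopping test of \cite{SW} rejects any given good control with high probability.

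\section{General Setting and A Priori Bounds}\label{setting}

Let $H=L^2(\Lambda)$ and $W^Q=Q^{1/2}W$, where $W$ is a cylindrical Wiener process with filtration $(\mathcal F_t)$ and $Q$ is symmetric, nonnegative and of trace class. We use two conditions.
\begin{enumerate}
\item[(Q1)] There is $h\in H$ such that $\psi:=Q^{1/2}h$ is bounded and $\psi\ge1$.
\item[(Q2)] $Q$ is injective.
\end{enumerate}
Both hold for $Q=(1-\Delta)^{-s}$ with $s>1/2$. They are assumed throughout, except in Section \ref{bisection}, which needs only (Q1).

Fix $\kappa>0$ and let $\sigma\in(0,1]$. We call the data \emph{admissible} if $T\ge2$ is an integer, $|b|\le1$, $\cL,c_T,\theta\in[0,1]$, the deterministic functions $u^0\in C(\overline\Lambda)$, $\uL$ and $u^T$ are bounded by $\kappa$, and
\[
g\in G_{\mathrm{ad}}:=\{g:\|g\|_{L^6([0,T]\times\Lambda)}\le\kappa\}.
\]
The last set is the one used in \cite{SW}. The positive constants $C,c,\sigma_0$ may depend on $k,a,\ell,Q,h,\kappa$ and on the auxiliary parameters of a statement. They never depend on $\sigma$, $N$, $T$ or the other admissible data. ``For small $\sigma$'' means for $\sigma\le\sigma_0$. We put $L:=\max f'>0$ and write $\|\cdot\|_{[0,t]}$ for the norm of $L^2([0,t]\times\Lambda)$.

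For $j=0,\dots,T-1$ and $t\in[j,j+1]$ let
\[
\Gamma^j_t=\int_j^te^{(t-s)\Delta}b(s)g(s)\dd s,\qquad Z^j_t=\int_j^te^{(t-s)\Delta}\dd W^Q_s,\qquad z^j=\Gamma^j+\sigma Z^j ,
\]
and let $\zeta_j$ be the supremum of $|z^j|$ over $[j,j+1]\times\overline\Lambda$. Up to a time shift, the $Z^j$ are independent and identically distributed continuous Gaussian fields (see \cite[Chapter 5]{DPZ}). On $[j,j+1]$, the function $v=u-z^j$ solves $\partial_tv=\Delta v+f(v+z^j)$. Thus $u$ is defined pathwise, is continuous, and obeys the comparison principle.

We have $f(x)\le-k(x-1)^3$ for $x\ge1$ and $f(x)\ge k|x|^3$ for $x\le0$. Comparing $v$ with $\pm(1+\zeta_j+w)$, where $w'=-kw^3$ and $w(j)=\|u_j\|_\infty$, gives
\begin{equation}\label{apriori}
\|u_t\|_\infty\le1+2\zeta_j+\min\{\|u_j\|_\infty,(2k(t-j))^{-1/2}\},\qquad j<t\le j+1 .
\end{equation}
Moreover, $\|\Gamma^j\|_\infty\le C\|g\|_{L^2([j,j+1]\times\Lambda)}\le C$. By Fernique's theorem,
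\begin{equation}\label{U}
U_j:=1+\sup_{t\in[j,j+1]}\|u_t\|_\infty\quad\text{satisfies}\quad\E[U_j^m]\le C_m\quad\text{for every }m .
\end{equation}

Let $\Phi_t$ be the semiflow of $\partial_tu=\Delta u+f(u)$ on $C(\overline\Lambda)$. If $\|u_j\|_\infty\le R$ and $\zeta_j\le1$, then \eqref{apriori} and Gr\"onwall's inequality yield
\begin{equation}\label{close}
\|u_{j+t}-\Phi_tu_j\|_\infty\le C_R\zeta_j,\qquad 0\le t\le1 .
\end{equation}
Fix $\rho_0\le1/10$ with $0<\rho_0<\min\{a,1-a\}$. By \eqref{close} and comparison with spatially constant solutions, there is $\delta_0>0$ such that, for $\phi\in\{0,1\}$,
\begin{equation}\label{wells}
\|u_j-\phi\|_\infty\le\rho_0,\ \ \zeta_j\le\delta_0\quad\Longrightarrow\quad\|u_{j+1}-\phi\|_\infty\le\rho_0,\ \ \sup_{t\in[j,j+1]}\|u_t-\phi\|_\infty\le2\rho_0 .
\end{equation}

\begin{lemma}\label{noise}
Let $\delta>0$. For small $\sigma$, we have $\PP(\zeta_j>\delta)\le e^{-c/\sigma^2}$ for all $j$ outside a deterministic set of at most $C$ exceptional indices. Furthermore, $\PP(\zeta_j\le\delta)\ge e^{-C/\sigma^2}$ for all $j$.
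\end{lemma}

\begin{proof}
Since $\sum_j\|\Gamma^j\|_\infty^6\le C\kappa^6$, at most $C$ indices satisfy $\|\Gamma^j\|_\infty>\delta/2$. Fernique's theorem gives the first claim.

For the second, shift time so that $j=0$. The operator $\mathcal Gv=\int_0^\cdot e^{(\cdot-s)\Delta}v(s)\dd s$ is compact from $L^2([0,1]\times\Lambda)$ to $C([0,1]\times\overline\Lambda)$, and $Q^{1/2}$ has dense range by (Q2). Hence there are finitely many $v_i$ such that every possible $\Gamma^0$ lies within $\delta/2$ of some $\mathcal GQ^{1/2}v_i$. The Cameron--Martin formula and the symmetry of $Z^0$ give
\[
\PP\big(\|\mathcal GQ^{1/2}v_i+\sigma Z^0\|_\infty\le\delta/2\big)\ge\exp\big(-\|v_i\|_{[0,1]}^2/(2\sigma^2)\big)\,\PP\big(\|\sigma Z^0\|_\infty\le\delta/2\big),
\]
and the last probability tends to one as $\sigma\to0$.
\end{proof}

We turn to the equilibria, that is, the solutions of $\phi''+f(\phi)=0$ with $\phi'(0)=\phi'(\ell)=0$. Let $\mu_1(\phi)>\mu_2(\phi)>\dots$ be the Neumann eigenvalues of $\Delta+f'(\phi)$. The following lemma is classical (cf.\ \cite{SmW}).

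\begin{lemma}\label{equilibria}
There are finitely many equilibria. If $\ell^2f'(a)>\pi^2$, exactly one of them is strictly increasing, and we denote it by $\phi_*$. Otherwise, put $\phi_*\equiv a$. Then $\mu_1(\phi_*)>0$, the constants $0$ and $1$ have $\mu_1<0$, and every equilibrium other than $0$, $1$, $\phi_*$ and $\phi_*(\ell-\cdot)$ has $\mu_2>0$.
\end{lemma}

\begin{proof}
A nonconstant equilibrium consists of $m\ge1$ half-periods of a closed orbit around $(a,0)$ in the phase plane. By Schaaf's criterion \cite{Schaaf}, the period increases strictly with the amplitude if $5(f'')^2>3f'f'''$ wherever $f'>0$, and $ff''<0$ wherever $f'=0$. Our cubic satisfies both conditions. The half-period therefore increases from $\pi/\sqrt{f'(a)}$ to $\infty$. So there are two such equilibria for each $m$ with $m^2\pi^2<\ell^2f'(a)$, and none for other $m$. For $m=1$ they are reflections of each other.

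The derivative of such an equilibrium $\phi$ has $m-1$ interior zeros. It is thus the $m$-th Dirichlet eigenfunction of $\Delta+f'(\phi)$, with eigenvalue zero. The $m$-th Neumann eigenvalue is strictly larger, so $\mu_m(\phi)>0$. For constant $\phi$ we have $\mu_m(\phi)=f'(\phi)-(m-1)^2\pi^2/\ell^2$, which settles the remaining cases.
\end{proof}

We call $\phi_*$ the \emph{critical nucleus} and set
\[
\mu:=\mu_1(\phi_*).
\]
There is $r\in(0,1/4)$, fixed from now on, such that
\begin{equation}\label{pressure}
q\mu_1(\phi)-\mu_1(\phi)^+-\mu_2(\phi)^+\le(q-1)\mu\qquad\text{for all equilibria $\phi$ and }|q-1|\le2r .
\end{equation}
Indeed, this is clear for $\phi_*$ and its reflection. For the finitely many other equilibria, the inequality is strict at $q=1$.

Finally, we describe how we condition on the noise. Given $\tau>0$ and linearly independent $h_1,\dots,h_m\in H$, the Brownian bridge decomposition on their span gives
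\begin{equation}\label{split}
W_t=\widetilde W_t+(t\wedge\tau)\sum_{i=1}^m\xi_ih_i ,
\end{equation}
where $\xi$ is a nondegenerate centered Gaussian vector that is $\mathcal F_\tau$-measurable and independent of $\widetilde W$. A superscript $x\in\mathbb{R}^m$ indicates that $\xi$ has been replaced by $x$. Thus $u^x$ solves \eqref{state} with the additional forcing $\sigma1_{[0,\tau]}\sum_i(x_i-\xi_i)Q^{1/2}h_i$. It is a function of $(\widetilde W,x)$ alone, it is smooth in $x$, and $u^\xi=u$.

\section{Moments of the Linearized Equation}\label{moments}

Let $S_{s,t}$ be the evolution operator on $H$ of $\partial_ty=\Delta y+f'(u_t)y$. It preserves positivity and is dominated by $e^{L(t-s)}e^{(t-s)\Delta}$. The adjoint state is
\begin{equation}\label{duhamel}
p_t=c_TS_{t,T}^*(u_T-u^T-\theta)+\cL\int_t^TS_{t,s}^*(u_s-\uL(s)-\theta)\dd s .
\end{equation}
We need upper bounds for the moments of $S$ of order close to one, and a lower bound for its mean.

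\subsection{The Upper Bound}

Under small forcing, a path spends only a bounded time away from the equilibria.

\begin{lemma}\label{itinerary}
For every $\rho>0$ there are $\delta>0$ and $K\in\mathbb{N}$ with the following property. If $\zeta_j\le\delta$ for $m\le j<n$, then for all but $K$ of these $j$ there is an equilibrium $\phi$ with $\|u_t-\phi\|_\infty\le\rho$ on $[j,j+1]$.
\end{lemma}

\begin{proof}
Let $\delta\le1$. By \eqref{apriori}, $\|u_j\|_\infty\le R:=3+(2k)^{-1/2}$ for $m<j\le n$. By parabolic smoothing, $\Phi_1$ maps bounded subsets of $C(\overline\Lambda)$ Lipschitz continuously onto relatively compact subsets of $H^1(\Lambda)$. Let $\mathcal K$ be the $H^1$-closure of the image of the ball of radius $R$. For $m+2\le j\le n$ put $x_j=\Phi_1u_{j-1}\in\mathcal K$. By \eqref{close}, we have $\|u_j-x_j\|_\infty\le C\delta$, and hence $\|x_{j+1}-\Phi_1x_j\|_{H^1}\le C\delta$ for $j<n$.

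The energy $\mathcal E(x)=\int_\Lambda\big(\frac12|x'|^2-\int_0^xf\big)$ is Lipschitz on bounded subsets of $H^1(\Lambda)$. The function $D(x)=\mathcal E(x)-\mathcal E(\Phi_1x)$ is continuous and nonnegative, and it vanishes only at equilibria. We obtain
\begin{equation}\label{energy}
\mathcal E(x_{j+1})\le\mathcal E(x_j)-D(x_j)+C\delta .
\end{equation}
Given $\rho'>0$, call $x\in\mathcal K$ \emph{far} if its uniform distance from every equilibrium is at least $\rho'$. By compactness, $D\ge d>0$ at far points. Choose $\vartheta>0$ so small that the $2\vartheta$-neighborhood $O\subset\mathbb{R}$ of the energies of the equilibria has measure at most $d/4$. Let $\chi(s)=\int_0^s1_{\mathbb{R}\setminus O}$.

For small $\delta$, the sequence $\chi(\mathcal E(x_j))$ is nonincreasing. Indeed, if $\mathcal E(x_j)$ is within $\vartheta$ of the energy of an equilibrium, then $\chi$ is constant on $[\mathcal E(x_j),\mathcal E(x_j)+C\delta]$. Otherwise, compactness gives a positive lower bound for $D(x_j)$ that does not depend on $\delta$, and the energy decreases by \eqref{energy}. If $x_j$ is far, the energy drops by at least $d/2$, so $\chi\circ\mathcal E$ drops by at least $d/4$. As $\mathcal E$ is bounded on $\mathcal K$, the number of far $x_j$ is bounded.

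If $\|x_j-\phi\|_\infty<\rho'$, then \eqref{close} gives $\|u_t-\phi\|_\infty\le C(\rho'+\delta)$ on $[j,j+1]$. It remains to choose first $\rho'$ and then $\delta$ small.
\end{proof}

The next lemma bounds the probability of a long stay near an equilibrium.

\begin{lemma}\label{stay}
Let $\phi$ be an equilibrium and $\beta>0$. For all sufficiently small $\rho>0$ and all integers $0\le i<i+n\le T$,
\[
\PP\big(\|u_t-\phi\|_\infty\le\rho\text{ on }[i,i+n]\,\big|\,\mathcal F_i\big)\le C\sigma^{-2}\exp\big(-(\mu_1(\phi)^++\mu_2(\phi)^+-2\beta)n\big).
\]
\end{lemma}

\begin{proof}
By the Markov property we may take $i=0$, with an arbitrary initial value in $C(\overline\Lambda)$. Write $A=\Delta+f'(\phi)$ and $\mu_m=\mu_m(\phi)$, and let $e_m$ be the normalized eigenfunctions. We may assume $2\beta\le\mu_m-\mu_{m+1}$ for $m=1,2$. By (Q2), there are $h_1,h_2\in H$ with
\[
\Big\|\int_0^1e^{sA}Q^{1/2}h_m\dd s-e_m\Big\|\le\frac1{16},\qquad m=1,2 .
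\]
They are linearly independent. Use \eqref{split} with $\tau=1$ and fix $\widetilde W$. Let $\mathcal X$ be the set of $x\in\mathbb{R}^2$ for which $\|u^x_t-\phi\|_\infty\le\rho$ on $[0,n]$.

For $x,x'\in\mathcal X$ and $\alpha=x-x'$, the difference $w=u^x-u^{x'}$ solves
\[
\partial_tw=Aw+Vw+\sigma1_{[0,1]}Q^{1/2}(\alpha_1h_1+\alpha_2h_2),\qquad w_0=0,
\]
with a potential $|V|\le C\rho$. If $\rho$ is small, then $|V|\le\beta$, and Duhamel's formula gives
\begin{equation}\label{timeone}
\|w_1-\sigma(\alpha_1e_1+\alpha_2e_2)\|\le\big(\tfrac18+C\rho\big)\sigma|\alpha|\le\tfrac14\sigma|\alpha| .
\end{equation}
Let $\Pi_m$ be the orthogonal projection onto the span of $e_1,\dots,e_m$, and put $B_m=\|\Pi_mw\|^2-\|w-\Pi_mw\|^2$. Since $2\Pi_m-1$ is an isometry, we have on $[1,n]$
\[
\tfrac12B_m'\ge\mu_m\|\Pi_mw\|^2-\mu_{m+1}\|w-\Pi_mw\|^2-\beta\|w\|^2\ge(\mu_m-\beta)B_m .
\]
Suppose that $m=2$, or that $m=1$ and $\alpha_2=0$. Then \eqref{timeone} gives $B_m(1)\ge\sigma^2|\alpha|^2/2$. As $B_m(n)\le4\rho^2\ell$, it follows that
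\[
|\alpha|\le d_m:=C\sigma^{-1}e^{-(\mu_m-\beta)n}.
\]
Thus $\mathcal X$ has diameter at most $d_2$, and its sections parallel to the first axis have diameter at most $d_1$. The density of $\xi$ is bounded by a multiple of a product of two Gaussian densities. By Fubini's theorem,
\[
\PP(\xi\in\mathcal X\mid\widetilde W)\le C\min\{1,d_1\}\min\{1,d_2\},
\]
which implies the claim.
\end{proof}

\begin{proposition}\label{upper}
Let $|q-1|\le r$ and $\beta>0$. For small $\sigma$ and all integers $0\le i\le j\le T$ and $0\le m<T$,
\[
\E\big[(\|S_{i,j}\|U_m)^q\big]\le\sigma^{-C}\exp\big(((q-1)\mu+\beta)(j-i)\big).
\]
\end{proposition}

\begin{proof}
It suffices to prove the bound without $U_m$, for all $|q-1|\le2r$ and with $5\beta$ in place of $\beta$. The factor $U_m$ is then restored by \eqref{U} and H\"older's inequality, applied with a slightly larger $q$ and a smaller $\beta$.

Choose $\rho$ so small that Lemma \ref{stay} applies to every equilibrium, that the closed $\rho$-balls around the equilibria are disjoint, and that $|f'(x)-f'(\phi)|\le\beta$ whenever $\|x-\phi\|_\infty\le\rho$. If $u$ stays in the ball around $\phi$ during $[s,t]$, the energy estimate gives
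\begin{equation}\label{growth}
\|S_{s,t}\|\le e^{(\mu_1(\phi)+\beta)(t-s)} .
\end{equation}
Take $\delta$ from Lemma \ref{itinerary} and consider a block $[i,i+n]$ with $n\le n_\sigma:=\lceil1/\sigma\rceil$. Let $\Omega_0$ be the event that $\zeta_l\le\delta$ for all indices $i\le l<i+n$ that are not exceptional in Lemma \ref{noise}. For small $\sigma$,
\[
\E\big[\|S_{i,i+n}\|^q1_{\Omega_0^c}\mid\mathcal F_i\big]\le ne^{2Ln-c/\sigma^2}\le e^{-\mu n}\le e^{(q-1)\mu n}.
\]

On $\Omega_0$, apply Lemma \ref{itinerary} between consecutive exceptional indices. After at most $K'$ unit intervals are removed, the block splits into at most $K'+1$ intervals, on each of which $u$ stays in one of the balls. Here $K'$ is a constant. There are at most $C(n+1)^{K'}$ possible patterns of intervals and equilibria. Fix one, with lengths $n_l$ and equilibria $\phi_l$. By \eqref{growth} and successive conditioning in Lemma \ref{stay}, its contribution to $\E[\|S_{i,i+n}\|^q\mid\mathcal F_i]$ is at most
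\[
e^{2LK'}\prod_lC\sigma^{-2}\exp\big((q\mu_1(\phi_l)-\mu_1(\phi_l)^+-\mu_2(\phi_l)^++4\beta)n_l\big).
\]
We use \eqref{pressure} and $n-K'\le\sum_ln_l\le n$, and sum over the patterns. Since $n\le n_\sigma$, this yields
\[
\E\big[\|S_{i,i+n}\|^q\mid\mathcal F_i\big]\le\sigma^{-C}e^{((q-1)\mu+4\beta)n}.
\]
For small $\sigma$, we have $\sigma^{-C}\le e^{\beta n_\sigma}$. Now divide $[i,j]$ into blocks of length $n_\sigma$ and one shorter block. Submultiplicativity of the norm and successive conditioning complete the proof.
\end{proof}

\subsection{The Lower Bound}

Let $y\ge0$ be the response to the positive direction $\psi$,
\begin{equation}\label{y}
\partial_ty=\Delta y+f'(u_t)y+1_{[0,1]}(t)\psi,\qquad y_0=0,
\end{equation}
and put $Y_t=\int_\Lambda y_t\dd x$. Proposition \ref{upper} with $q<1$ shows that $Y_t$ typically decays at a rate that does not depend on $\sigma$. Its mean behaves differently.

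\begin{proposition}\label{lower}
Let $\beta>0$. For small $\sigma$ and $1\le t\le T$, we have $\E[Y_t]\ge e^{-C/\sigma^2-\beta t}$.
\end{proposition}

\begin{proof}
Use \eqref{split} with $m=1$, $\tau=1$ and $h_1=h$, so that $\partial_xu^x=\sigma y^x$. Fix a constant $C_0$ with $\|\Gamma^0\|_\infty\le C_0-1$ for all admissible data, and let
\[
\Omega_0=\{|\xi|\le1/\sigma,\ \zeta_0\le C_0\}\cap\{\zeta_j\le\delta_0\text{ for }1\le j<t\}.
\]
The first event belongs to $\mathcal F_1$ and has probability at least $1/2$ for small $\sigma$. By independence and Lemma \ref{noise},
\[
\PP(\Omega_0)\ge\tfrac12e^{-C/\sigma^2}\big(1-e^{-c/\sigma^2}\big)^t\ge\tfrac12e^{-C/\sigma^2-\beta t}.
\]

Let $u^\pm=u^{\xi\pm R/\sigma}$ be the solutions with additional forcing $\pm R\psi$ on $[0,1]$. Since $\psi\ge1$, there is a constant $R$ such that, on $\Omega_0$, the function $-\kappa+(\kappa+C_0+1)s$, $s\in[0,1]$, is a subsolution of the equation for $u^+-z^0$. Hence $u^+_1\ge1$, and in the same way $u^-_1\le0$. We compare $u^\pm$ with the solutions started at time $1$ from the constants $1$ and $0$. By \eqref{wells}, this gives $u_t^+-u_t^-\ge1-4\rho_0\ge1/2$ on $\Omega_0$. As $Y^x_t\ge0$ for every $x$,
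\[
\frac\ell2\,1_{\Omega_0}\le\sigma\int_{|x|\le(R+1)/\sigma}Y^x_t\dd x\le e^{C/\sigma^2}\,\E[Y_t\mid\widetilde W].
\]
The last step bounds the density of $\xi$ from below on the domain of integration. Taking expectations proves the claim.
\end{proof}

\section{The Sample Size of the Monte Carlo Gradient}\label{samples}

We now apply these bounds to the estimator \eqref{mc}, whose error is $b(\bar p^N-\bar p)$. By \eqref{duhamel} and \eqref{y},
\begin{equation}\label{duality}
\int_0^1\langle p_t,\psi\rangle\dd t=c_T\langle y_T,u_T-u^T-\theta\rangle+\cL\int_0^T\langle y_t,u_t-\uL(t)-\theta\rangle\dd t .
\end{equation}
Neither $u$ nor $y$ depends on $\theta$. The shift serves to rule out cancellations in \eqref{duality}. The exceptional intervals of shifts below may depend on all the other data.

\subsection{Terminal Cost}

\begin{theorem}\label{terminal}
Assume (Q1) and (Q2), and let $\cL=0$, $c_T=1$ and $\varepsilon\in(0,\mu)$. Put $\gamma=r\varepsilon/10$. For small $\sigma$ and all admissible data with $T\ge\sigma^{-3}$, the following holds.
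\begin{enumerate}
\item[(i)] If $N\le e^{(\mu-\varepsilon)T}$, then $\PP\big(\|\bar p^N\|_{[0,1]}>e^{-2\gamma T}\big)\le e^{-\gamma T}$.
\item[(ii)] If $N\ge e^{(\mu+\varepsilon)T}$, then $\PP\big(\|\bar p^N-\bar p\|_{[0,T]}>e^{-2\gamma T}\big)\le e^{-\gamma T}$.
\item[(iii)] For all $\theta$ outside an interval of length $e^{-\gamma T/2}$, we have $\|\bar p\|_{[0,1]}\ge e^{-\gamma T}$.
\end{enumerate}
In particular, for these $\theta$ and with probability at least $1-e^{-\gamma T}$,
\[
\frac{\|\bar p^N-\bar p\|_{[0,1]}}{\|\bar p\|_{[0,1]}}\ \begin{cases}\ \ge1-e^{-\gamma T}&\text{if }N\le e^{(\mu-\varepsilon)T},\\ \ \le e^{-\gamma T}&\text{if }N\ge e^{(\mu+\varepsilon)T}.\end{cases}
\]
\end{theorem}

\begin{proof}
By \eqref{duhamel}, $\|p_t\|\le C\|S_{i,T}\|U_{T-1}$ for $t\in[i-1,i]$. We apply Proposition \ref{upper} with $\beta=r\varepsilon/4$. Since $T\ge\sigma^{-3}$, we have $T^2\sigma^{-C}\le e^{\beta T}$ for small $\sigma$.

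For (i), take $q=1-r$. The map $s\mapsto s^q$ is subadditive, so
\[
\E\big[\|\bar p^N\|_{[0,1]}^q\big]\le N^r\,\E\big[\|p\|_{[0,1]}^q\big]\le N^r\sigma^{-C}e^{(-r\mu+\beta)T}\le e^{-5\gamma T}.
\]
For (ii), take $q=1+r$. Symmetrization with random signs, Jensen's inequality and the subadditivity of $s\mapsto s^{q/2}$ give
\[
\E\Big[\Big\|\sum_{i=1}^N(p^i-\bar p)\Big\|_{[0,T]}^q\Big]\le2^q\,\E\Big[\Big(\sum_{i=1}^N\|p^i\|_{[0,T]}^2\Big)^{q/2}\Big]\le4N\,\E\big[\|p\|_{[0,T]}^q\big].
\]
Therefore
\[
\E\big[\|\bar p^N-\bar p\|_{[0,T]}^q\big]\le N^{-r}T^2\sigma^{-C}e^{(r\mu+\beta)T}\le e^{-5\gamma T}.
\]
Since $q\le2$, Markov's inequality yields (i) and (ii).

For (iii), note that by \eqref{duality} the function $\theta\mapsto\int_0^1\langle\bar p_t,\psi\rangle\dd t$ is affine with slope $-\E[Y_T]$. Its modulus is at most $\|\psi\|\|\bar p\|_{[0,1]}$. Proposition \ref{lower} and $T\ge\sigma^{-3}$ give $\E[Y_T]\ge2\|\psi\|e^{-\gamma T/2}$ for small $\sigma$. So the modulus is smaller than $\|\psi\|e^{-\gamma T}$ only on an interval of length at most $e^{-\gamma T/2}$.
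\end{proof}

\subsection{Running Cost}

With a running cost, the estimator also picks up contributions from short time lags in \eqref{duhamel}. The long lags then limit its rate of convergence. We use the Kolmogorov--Rogozin inequality \cite{Rogozin}. If $X_1,\dots,X_N$ are independent copies of a real random variable $X$, and $\mathcal Q(X;w)=\sup_x\PP(x\le X\le x+w)$, then
\begin{equation}\label{KR}
\mathcal Q(X_1+\dots+X_N;w)\le C\big(N(1-\mathcal Q(X;w))\big)^{-1/2}
\end{equation}
for every $w>0$, with an absolute constant $C$.

\begin{theorem}\label{running}
Assume (Q1) and (Q2), and let $\cL=1$, $c_T=0$ and $\varepsilon\in(0,1)$. For every small $\sigma$ there is $N_0=N_0(\sigma)$ with the following property. For all admissible data, every $N$ with $N_0\le N\le e^{\mu T}$, and all $\theta$ outside an interval of length $N^{-\varepsilon/4}$,
\[
\PP\big(\|\bar p^N-\bar p\|_{[0,1]}\le N^{-\varepsilon}\big)\le CN^{-\varepsilon/16}.
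\]
\end{theorem}

\begin{proof}
We first show that $\Sigma=\int_0^TY_t\dd t$ has a heavy tail. Let $\beta=r\varepsilon\mu/32$ and
\[
n=\big\lfloor(1-\varepsilon/4)\mu^{-1}\log N\big\rfloor\le T,\qquad\Sigma_n=\int_{n-1}^nY_t\dd t\le C\|S_{1,n-1}\| .
\]
Apply Propositions \ref{upper} and \ref{lower} with $\beta/2$. For small $\sigma$ and $N\ge N_0(\sigma)$, they give
\[
\E[\Sigma_n]\ge e^{-\beta n},\qquad\E[\Sigma_n^{1\pm r}]\le e^{(\pm r\mu+\beta)n}.
\]
Put $x=e^{(\mu-4\beta/r)n}$. Then $\E[\Sigma_n1_{\{\Sigma_n\le x\}}]\le x^r\E[\Sigma_n^{1-r}]\le e^{-3\beta n}$. By H\"older's inequality, for large $n$,
\[
\PP(\Sigma_n>x)^r\ge\frac{\E[\Sigma_n1_{\{\Sigma_n>x\}}]^{1+r}}{\E[\Sigma_n^{1+r}]}\ge\frac{(e^{-\beta n}/2)^{1+r}}{e^{(r\mu+\beta)n}}\ge e^{-(r\mu+4\beta)n}.
\]
Since $4\beta/r=\varepsilon\mu/8$ and $\Sigma\ge\Sigma_n$, our choice of $n$ yields
\begin{equation}\label{tail}
\PP(\Sigma>N^{1-\varepsilon/2})\ge N^{-1+\varepsilon/8}.
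\end{equation}

Denote the random variable \eqref{duality} by $X(\theta)$, so that $X(\theta)=X(0)-\theta\Sigma$. Let $w=N^{1-3\varepsilon/4}/4$. If $|\theta-\theta'|>N^{-\varepsilon/4}$, then on the event in \eqref{tail} one of $|X(\theta)|$ and $|X(\theta')|$ exceeds $2w$. Hence
\[
\PP(|X(\theta)|>2w)\ge\tfrac12N^{-1+\varepsilon/8}
\]
for all $\theta$ outside an interval of length $N^{-\varepsilon/4}$.

On the other hand, $|X(\theta)|\le CU_0+C\sum_{j=1}^{T-1}\|S_{1,j}\|U_j$. As $\beta<r\mu$, Proposition \ref{upper} and subadditivity give $\E[|X(\theta)|^{1-r}]\le\sigma^{-C}$, uniformly in $T$. Thus $\PP(|X(\theta)|\le w)\ge1/2$ for $N\ge N_0(\sigma)$.

No interval of length $w$ meets both $[-w,w]$ and the complement of $[-2w,2w]$. For the non-exceptional $\theta$ we conclude that $1-\mathcal Q(X(\theta);w)\ge\frac12N^{-1+\varepsilon/8}$. The event $\|\bar p^N-\bar p\|_{[0,1]}\le N^{-\varepsilon}$ confines the sum of the $N$ copies of $X(\theta)$ to a deterministic interval of length $2\|\psi\|N^{1-\varepsilon}\le w$. The claim now follows from \eqref{KR}.
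\end{proof}

\begin{remark}
These results are compatible with the successful steering of a front in \cite[Section 6.1]{SW}. There $\ell=20$, $k=1$ and $a=39/40$, so $\ell^2f'(a)=9.75<\pi^2$ and $\mu=39/1600$. The horizon $T=15$ gives $\mu T<0.4$, which is far from the regime considered here.
\end{remark}

\section{Importance Sampling by Bisection}\label{bisection}

In this section we keep the adjoint equation \eqref{adjoint} and change the way its samples are drawn. We assume only (Q1), and $\sigma\in(0,1]$ need not be small.

Use \eqref{split} with $m=1$, $\tau=T$ and $h_1=h/(\|h\|\sqrt T)$. Then $\xi$ has the standard Gaussian density, which we denote by $G$. The solution $u^x$ carries the additional forcing $\nu(x-\xi)\psi$, where $\nu=\sigma/(\|h\|\sqrt T)$. Let $\chi(s)=s+s^3/3$ and
\[
F(x)=x+\cL\int_0^T\big\langle\chi(u^x_t-\uL(t)-\theta),1\big\rangle\dd t+c_T\big\langle\chi(u^x_T-u^T-\theta),1\big\rangle .
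\]
By the comparison principle, $F'\ge1$. Write $F[I]$ for the increment of $F$ over an interval $I$, and put $K=\lceil\log_2(T^2e^{3LT})\rceil$. One sample is produced as follows.

\begin{enumerate}
\item Draw one realization of the noise, and let $I_0=[\lfloor\xi\rfloor,\lfloor\xi\rfloor+1)$.
\item For $i=1,\dots,K$, let $I_i$ be one of the two halves of $I_{i-1}$, where a half $I$ is chosen with probability $F[I]/F[I_{i-1}]$.
\item Draw $\hat\xi$ uniformly from $I_K$, and solve \eqref{adjoint} along $u^{\hat\xi}$.
\item Return
\[
\hat p=\frac{G(\hat\xi)}{\int_{I_0}G}\cdot\frac{F[I_0]}{2^KF[I_K]}\cdot p^{\hat\xi}.
\]
\end{enumerate}

This takes $K+3=O(T)$ solutions of the state equation and one solution of the adjoint equation.

\begin{theorem}\label{repair}
Assume (Q1). For all $\sigma\in(0,1]$ and all admissible data,
\[
\E[\hat p]=\bar p\qquad\text{and}\qquad\E\big[\|\hat p\|_{[0,T]}^2\big]\le C\,T^3\sigma^{-2}.
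\]
Hence $N$ independent samples approximate $\nabla J(g)$ in $L^2([0,T]\times\Lambda)$ with root mean square error at most $CT^{3/2}\sigma^{-1}N^{-1/2}$.
\end{theorem}

\begin{proof}
Given $\widetilde W$ and $I_0$, the density of $\hat\xi$ equals $2^KF[I]/F[I_0]$ on each dyadic interval $I\subset I_0$ of length $2^{-K}$. Therefore
\[
\E[\hat p\mid\widetilde W,I_0]=\frac{\int_{I_0}p^xG(x)\dd x}{\int_{I_0}G}=\E[p\mid\widetilde W,I_0].
\]
It remains to prove the moment bound.

Let $M=\sum_{j<T}\sup_{|x-\xi|\le1}(U^x_j)^3$. For these $x$, the additional forcing increases each $\zeta_j$ by at most a constant. Thus \eqref{apriori} gives $\E[M^m]\le C_mT^m$ for every $m$. Clearly $F[I_0]\le CM$.

The main point is that $F'$ dominates the adjoint state. Let $\tilde p^x$ solve \eqref{adjoint} along $u^x$, with $\chi'$ applied to the differences $u^x_t-\uL(t)-\theta$ and $u^x_T-u^T-\theta$. Since $\chi'(s)\ge|s|$, formula \eqref{duhamel} shows that $|p^x|\le\tilde p^x$. By duality and $\psi\ge1$,
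\[
F'(x)=1+\nu\int_0^T\langle\tilde p^x_t,\psi\rangle\dd t\ge1+\nu\|p^x\|_{L^1([0,T]\times\Lambda)}.
\]
For $s-t\in[1/2,1]$, the operator $S^*_{t,s}$ has norm at most $C$ from $L^1(\Lambda)$ to $H$, because it is dominated by a multiple of the heat semigroup. For $t\le T-1$, we express $p^x_t$ through $p^x_s$ by Duhamel's formula and average over these $s$. For $t>T-1$, we use \eqref{duhamel} directly. In both cases,
\[
\|p^x_t\|\le C\int_t^{(t+1)\wedge T}\|p^x_s\|_{L^1(\Lambda)}\dd s+C\sup_{t\le s\le(t+1)\wedge T}(1+\|u^x_s\|_\infty).
\]
Young's convolution inequality now gives, for $x\in I_0$,
\begin{equation}\label{dominate}
\|p^x\|_{[0,T]}\le C\|p^x\|_{L^1([0,T]\times\Lambda)}+CM^{1/2}\le C(\nu^{-1}+M^{1/2})F'(x).
\end{equation}

Next we compare $F'(\hat\xi)$ with the average $2^KF[I_K]\ge1$ of $F'$ over $I_K$. The derivatives $\partial_xu^x$ and $\partial_x^2u^x$ with respect to the parameter solve the linearized equation with zero initial value and with the sources $\nu\psi$ and $f''(u^x)(\partial_xu^x)^2$. For $x\in I_0$, the maximum principle gives
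\[
|\partial_xu^x|\le Ce^{LT},\qquad|\partial_x^2u^x|\le CM^{1/3}e^{3LT},\qquad\text{and so}\qquad|F''(x)|\le CTMe^{3LT}.
\]
By the choice of $K$,
\[
F'(\hat\xi)\le2^KF[I_K]+CM/T\le2^KF[I_K](1+CM/T).
\]
Finally, $|G'/G|\le1+|\xi|$ on $I_0$, so that $G(\hat\xi)\le e^{1+|\xi|}\int_{I_0}G$. Combining these estimates with \eqref{dominate}, we obtain
\[
\|\hat p\|_{[0,T]}\le Ce^{|\xi|}M(1+M/T)(\nu^{-1}+M^{1/2}).
\]
H\"older's inequality and the moment bounds for $M$ finish the proof.
\end{proof}

\begin{remark}
As in Section \ref{samples}, we count exact solutions of the two equations and do not analyze their discretization. The bisection resolves $\hat\xi$ to $K=O(T)$ binary digits, so the working precision of an implementation has to grow with $T$.
\end{remark}

\section{Application to a Switching Problem}\label{application}

Theorem \ref{terminal} concerns the relative error, and at many controls $\bar p$ is itself small on $[0,1]$. We close with an example in which the absolute error is of order one at the optimum. The task is to switch the system from the stable state $0$ to the stable state $1$, with an actuator that works only during the first unit of time:
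\[
u^0\equiv0,\qquad u^T\equiv1,\qquad\theta=0,\qquad b=1_{[0,1]}(t),\qquad\cL=0,\qquad c_T=1 .
\]
Without noise, the control $g_0(t)=(1-f(t))1_{[0,1]}(t)$ produces the solution $u_t\equiv t\wedge1$. We fix $\kappa\ge\max\{1,\|g_0\|_{L^6}\}$ and $\lambda>0$ with $\lambda\|g_0\|_{[0,1]}^2\le\ell/200$. Optimal controls in $G_{\mathrm{ad}}$ exist by \cite[Theorem 2.1]{SW}.

\begin{theorem}\label{switch}
Assume (Q1) and (Q2), and let $\varepsilon$ and $\gamma$ be as in Theorem \ref{terminal}. There are $c,\eta>0$ such that the following holds for small $\sigma$, for $\sigma^{-3}\le T\le e^{c/\sigma^2}$ and for $N\le e^{(\mu-\varepsilon)T}$.
\begin{enumerate}
\item[(i)] The optimal cost is at most $\ell/100$.
\item[(ii)] For every $g\in G_{\mathrm{ad}}$ with $J(g)\le\ell/4$, we have $\|\nabla_NJ(g)\|_{[0,T]}\ge\eta$ with probability at least $1-e^{-\gamma T}$.
\item[(iii)] For every optimal control $g^*$, we have $\|\nabla_NJ(g^*)-\nabla J(g^*)\|_{[0,T]}\ge\eta$ with probability at least $1-e^{-\gamma T}$.
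\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Omega_0$ be the event that $\sigma\|Z^j\|_\infty\le\delta$ for all $j<T$, where $\delta\le\delta_0/2$ is a small constant. By Fernique's theorem, we can choose $c$ such that $\PP(\Omega_0)\to1$ as $\sigma\to0$, uniformly in $T\le e^{c/\sigma^2}$. Note that $\Gamma^j=0$ for $j\ge1$.

Under the control $g_0$, Gr\"onwall's inequality gives $\|u_1-1\|_\infty\le C\delta\le\rho_0$ on $\Omega_0$. Then \eqref{wells} gives $\|u_T-1\|_\infty\le\rho_0$. On the complement of $\Omega_0$ we use \eqref{U} and the Cauchy--Schwarz inequality. We find $J(g_0)\le\ell/200+\ell/400+o(1)$ as $\sigma\to0$, which proves (i).

Choose $c_1>0$ such that $\|g\|_{[0,T]}\le c_1$ implies $\|\Gamma^0\|_\infty\le\delta_0/2$. For such $g$, \eqref{wells} gives $\|u_T\|_\infty\le\rho_0$ on $\Omega_0$. Hence $J(g)\ge\frac\ell2(1-\rho_0)^2\PP(\Omega_0)>\ell/4$ for small $\sigma$. So $J(g)\le\ell/4$ forces $\|g\|_{[0,T]}>c_1$. Put $\eta=\lambda c_1/2$. By Theorem \ref{terminal}(i), for small $\sigma$ and with probability at least $1-e^{-\gamma T}$,
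\begin{equation}\label{blind}
\|\nabla_NJ(g)-\lambda g\|_{[0,T]}=\|\bar p^N\|_{[0,1]}\le e^{-2\gamma T}\le\eta .
\end{equation}
This proves (ii).

If $g^*$ is optimal, then $(1-s)g^*\in G_{\mathrm{ad}}$ for $s\in[0,1]$, and therefore $\int_0^T\langle b\bar p+\lambda g^*,g^*\rangle\dd t\le0$. It follows that $\|\bar p\|_{[0,1]}\ge\lambda\|g^*\|_{[0,T]}\ge2\eta$. Together with \eqref{blind}, this proves (iii).
\end{proof}

\begin{remark}
\begin{enumerate}
\item[1.] The algorithm of \cite{SW} stops once the norm of the sampled gradient falls below a tolerance. Suppose that this tolerance is at most $\eta$, that the iterates stay in $G_{\mathrm{ad}}$, and that each test uses $N\le e^{(\mu-\varepsilon)T}$ fresh samples. By (ii) and a union bound, the probability of stopping at a control with $J\le\ell/4$ within $e^{\gamma T/2}$ iterations is at most $e^{-\gamma T/2}$. This holds for every choice of step sizes and search directions, even if the initial control is optimal.
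\item[2.] For $T=\lceil\sigma^{-3}\rceil$, Theorem \ref{repair} gives the gradient with root mean square error $\eta/2$ from $O(\sigma^{-11})$ samples. By (iii), the plain average \eqref{mc} does not reach this accuracy at an optimal control with any $N\le\exp((\mu-\varepsilon)\sigma^{-3})$.
\end{enumerate}
\end{remark}

\end{document}
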